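# The Welfare Cost of Combinatorial Diffusion Auctions: Logarithmic for XOS Buyers, Polynomial for Single-Minded Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion auction must persuade buyers to invite their own competitors. We ask how much welfare this costs when $m$ heterogeneous items are sold in a network of at most $n$ buyers, where $n$ is known. For XOS valuations, we design a randomized, prior-free mechanism that is incentive compatible in expectation, individually rational and weakly budget balanced. It approximates the optimal welfare of the whole network within $O(\log n)$. This ratio does not depend on $m$ or on the range of values, and it is optimal up to a factor $O(\log\log n)$. The same framework gives $O(\log nm)$ for subadditive valuations and $O(\sqrt m\log nm)$ for all monotone valuations. These mechanisms are not computationally efficient. For single-minded buyers, we prove that every mechanism with the three properties has ratio $\Omega(\min\{n,m\}^{1/6})$, however much computation it uses.

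## 1 Introduction

In a combinatorial auction, buyers place values on bundles of items. If the seller can reach every buyer and computation is free, the VCG mechanism settles the welfare problem. It is truthful, it is efficient, and it never loses money.

In a diffusion auction, the seller reaches only her neighbors, and everyone else has to be invited [2]. VCG can then run a large deficit. Li, Li, Cao and Zhao [1] observed that the single-item remedies do not seem to extend to bundles in the way that the Vickrey auction extends to VCG. They proposed assembling combinatorial diffusion auctions from single-item ones, with prices set by non-trading buyers and rewards paid to some non-winners. They give no welfare guarantee, and their difficulty is not stated as a theorem. This leaves open the question behind their work: *are combinatorial diffusion auctions really harder than single-item ones?*

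We show that the answer depends on the valuations. XOS valuations include the additive, unit-demand and submodular ones. For these, any number of items can be sold almost as well as one. For single-minded buyers the loss is exponentially larger, so no reduction to single-item auctions can come close to preserving their welfare guarantee.

Our mechanisms are randomized, are truthful in expectation, and know an upper bound $n$ on the number of buyers. We do not restrict computation. Our contributions are the following.

- We introduce the price ladder framework, which produces mechanisms satisfying incentive compatibility (IC), individual rationality (IR) and weak budget balance (WBB) on every network (Theorem 1).
- We obtain welfare ratios of $O(\log n)$ for XOS buyers, $O(\log nm)$ for subadditive buyers and $O(\sqrt m\log nm)$ for monotone buyers (Theorem 2). A single item already forces $\Omega(\log n/\log\log n)$.
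- We prove a lower bound of $\Omega(\min\{n,m\}^{1/6})$ for single-minded buyers on trees (Theorem 3). It covers all randomized mechanisms and all ways of rewarding non-winners. With enough items, a constant ratio requires a worst-case deficit of $\Omega(n)$ times the optimal welfare, which is the order of the deficit of VCG (Corollary 1).

## 2 Related Work

### 2.1 Combinatorial Auction

Our framework borrows several classical tools. Dobzinski, Nisan and Schapira [9] learn prices from a random set of non-trading buyers. Krysta and Vöcking [10] double prices, sell each item logarithmically many times, and then round. Dobzinski, Fu and Kleinberg [11] make rounding truthful through proxy valuations. Dütting et al. [12] set prices greedily from the supporting prices of sampled XOS valuations.

Doubling from a uniform starting price takes $\Theta(\log m)$ steps and needs an estimate of the scale of values. In a network, buyers can manipulate that estimate by hiding neighbors. We use no starting price. We show that only the last $O(\log n)$ doublings of each item matter, up to an error small enough to be repaid in money.

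### 2.2 Diffusion Auction

Li et al. [2] introduced the model and the information diffusion mechanism (IDM) for one item. Li, Hao and Zhao [3] characterized IC for one item. LDM-Tree [4] and MUDAN [5] sell identical items, and the guarantee of MUDAN refers only to the buyers that it explores. Heterogeneous items are treated by MetaMSN [6], by the dealer retail mechanism (DRM) [1], and, for single-minded buyers, by Guo et al. [7].

Zhang et al. [8] recently gave randomized mechanisms for one item and for identical items. For one item with values in $[0,1]$, their $f$-PDM has welfare at least $\mathrm{OPT}^2/2$. As they do, we order buyers by distance and divide winning probability along that order.

We know of no published polylogarithmic ratio against the whole network for heterogeneous items, and of no published polynomial lower bound for randomized mechanisms with rewards. Our lower bound uses Myerson's envelope formula [14] and the idea of size-biasing a branching process [15].

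## 3 The Model

A seller $s$ has a set $M$ of $m$ items. The potential buyers are $N=\{1,\dots,n\}$, with $n\ge2$. Buyer $i$ has a private type $\theta_i=(v_i,r_i)$. Here $v_i:2^M\to\mathbb R_{\ge0}$ is monotone with $v_i(\emptyset)=0$, and $r_i\subseteq (N\cup\{s\})\setminus\{i\}$ is her set of neighbors. The seller's neighbors are $r_s$. For a vector $q$ indexed by items, we write $q(S)=\sum_{j\in S}q_j$.

We consider three special classes of valuations.

- A valuation is *XOS* if it is a maximum of finitely many nonnegative additive functions.
- It is *subadditive* if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. Every XOS valuation is subadditive.
- It is *single-minded* if $v(S)=t\cdot\mathbf 1[S\supseteq K]$ for some $t\ge0$ and some nonempty $K$.

Buyer $i$ reports a valuation $v_i'$ from the class under discussion and a set $r_i'\subseteq r_i$. She is *qualified* if she can be reached from $s$ along reported edges. Her own report does not affect whether she is qualified. We write $Q$ for the set of qualified buyers.

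**Definition 1 (Diffusion Auction Mechanism).** A mechanism measurably maps $r_s$ and the reports of the qualified buyers to a distribution over allocations and payments. Unqualified buyers get nothing and pay nothing. A buyer's utility is her expected value minus her expected payment.

**Definition 2 (IC, IR, WBB).** A mechanism is

- *IC* if reporting $(v_i,r_i)$ maximizes the utility of $i$, whatever the others report;
- *IR* if reporting $v_i$ with any $r_i'\subseteq r_i$ always gives $i$ nonnegative utility;
- *WBB* if the expected sum of payments is nonnegative at every profile.

**Definition 3 (Welfare Ratio).** Let $\mathrm{OPT}$ be the largest total value of an allocation to $Q$ under truthful reports. Let $\mathrm{SW}$ be the expected total value of the mechanism's allocation. The mechanism has *ratio* $\rho$ if $\mathrm{SW}\ge \mathrm{OPT}/\rho$ on every instance.

## 4 Price Ladder Framework

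The framework has three processes. A pricing process gives each buyer item prices that she cannot influence. An allocation process sells $L$ virtual copies of each item at those prices. A rounding process turns the copies into a real allocation. Copies will almost never be scarce enough to matter, so a buyer gains very little by hiding competitors. A small reward per neighbor outweighs that gain.

Given a parameter $\kappa\ge1$, put
$$\eta=\frac1{10n^5},\qquad h=\lceil\log_2(1600\,\kappa n^7)\rceil,\qquad L=5h+3 .$$
Valuations in the processes are the reported ones, and we drop the primes. Ties are broken by fixed rules.

### 4.1 Rounding Process

An *$L$-allocation* is a tuple of bundles, one per buyer, in which each item occurs at most $L$ times.

**Definition 4 (Rounding).** An *$\alpha$-rounding* maps each $L$-allocation $(A_i)$ to a random feasible allocation. The distribution of the bundle of buyer $i$ must depend only on $A_i$. Her expected value for that bundle is her *proxy value* $\bar v_i(A_i)$. We require that $\bar v_i$ be monotone and that $v_i/\alpha\le\bar v_i\le v_i$.

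For a set $J$ of buyers, let $\beta(J)$ be the second largest of the numbers $\bar v_k(M)$, $k\in J$. Put $\beta(J)=0$ if $|J|<2$. Note that $\beta$ is monotone in $J$.

### 4.2 Pricing Process

**Definition 5 (Marks).** A proxy $\bar v$ *admits $\kappa$-marks* if the following holds. For every price vector $q\ge0$ and every $S$ maximizing $\bar v(S)-(1+\eta)q(S)$, there are numbers $(a_j)_{j\in S}$ such that

- (M1) $a_j\ge q_j$ for all $j\in S$;
- (M2) $a(S)\le2\bar v(S)$;
- (M3) $\bar v(S\setminus X)\ge\bar v(S)-\kappa\,a(X)$ for all $X\subseteq S$.

> **Pricing Process**
>
> **Input:** an ordered list $J$ of buyers.
>
> Start with $q=0$. For each buyer $i$ in order:
>
> 1. Record her prices $q^i=q$.
> 2. Choose $S_i$ maximizing $\bar v_i(S)-(1+\eta)q^i(S)$, with marks $(a_{ij})_{j\in S_i}$.
> 3. Toss a fair coin to make her a *trader* or a *non-trader*.
> 4. If she is a non-trader, set $q_j=2a_{ij}$ for every $j\in S_i$.
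>
> **Output:** the set $T$ of traders and their prices $q^i$.

By (M1), prices never fall. A trader's valuation affects no price, and her $S_i$ and marks are used only in the analysis. Define
$$g_i(S)=\bar v_i(S)-q^i(S),\qquad U_i=\max_S g_i(S).$$

The next lemma says that all traders can nearly attain $U_i$ at once with $L-1$ copies. Its errors are measured by the *second* largest value. This matters because the seller can raise money in proportion to that value.

**Lemma 1.** *Run the pricing process on any list $J$, and let $\beta=\beta(J)$.*

*(a) For every outcome of the coins, $\sum_{k\in J}\big(U_k-g_k(S_k)\big)\le5n\eta\beta$.*

*(b) There are a random $(L-1)$-allocation $(S_k')_{k\in T}$ and a random variable $\Delta\ge0$ with*
$$\sum_{k\in T}g_k(S_k')\ge\sum_{k\in T}g_k(S_k)-\Delta,\qquad \mathbb E\Delta\le\frac{\eta\beta}{40}.$$

*Proof.* We may assume that $J$ is nonempty. Let $k^*$ maximize $\bar v_k(M)$ over $J$. By (M2), the marks of any other buyer sum to at most $2\beta$.

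**Part (a).** Let $S^*_k$ attain $U_k$. The choice of $S_k$ gives $g_k(S_k)\ge U_k-\eta\,q^k(S_k^*)$. If $k\ne k^*$, then $q^k(S_k^*)\le\bar v_k(S_k^*)\le\beta$, because $U_k\ge0$. Each nonzero price faced by $k^*$ is twice a mark of another buyer, so $q^{k^*}(M)\le4n\beta$. Summing over $k$ proves (a).

**Part (b).** For an item $j$, consider the marks placed on $j$ by all buyers in $J$. Let $b_j$ be the second largest and $c_j$ the $L$-th largest, with missing marks counted as zero. Since $b_j$ is at most the largest mark on $j$ of a buyer other than $k^*$,
$$\sum_jb_j\le2n\beta. \tag{1}$$

We claim that for every $y>0$,
$$\Pr[c_j\ge y]\le2^{-h}\Pr[b_j\ge y]+\Pr[b_j\ge2^hy]. \tag{2}$$
Call a buyer a *hit* if she places a mark of at least $y$ on $j$. Whether she is a hit is decided before her coin is tossed. Condition on the existence of a second hit, which is the event $b_j\ge y$. The coins of hits number $2,\dots,5h+1$ are then independent and fair, if we add fresh coins when hits run out. By Hoeffding's inequality, the probability that fewer than $h$ of these $5h$ coins show "non-trader" is at most $e^{-0.9h}\le2^{-h}$.

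Suppose instead that at least $h$ of them show "non-trader", and that $c_j\ge y$. Then there are at least $L=5h+3$ hits. The first of these non-traders raises $q_j$ to at least $2y$. Each later one at least doubles it, by (M1). Hits number $L-1$ and $L$ therefore face a price of at least $2^hy$. By (M1) both of their marks are that large, so $b_j\ge2^hy$. This proves (2).

Integrating (2) over $y$ gives $\mathbb Ec_j\le2^{1-h}\,\mathbb Eb_j$.

Now start from $(S_k)_{k\in T}$. Leave each item with the $L-1$ traders who put the largest marks on it, and remove it from all others. This defines $(S_k')$. Item $j$ is removed from at most $n$ traders, each with a mark of at most $c_j$. By (M3), and since prices are nonnegative, $\sum_k g_k$ falls by at most $\Delta:=\kappa n\sum_jc_j$. By (1),
$$\mathbb E\Delta\le4\kappa n^22^{-h}\beta\le\frac{\beta}{400n^5}=\frac{\eta\beta}{40}.\qquad\square$$

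### 4.3 Allocation Process

The remaining conflicts are resolved by VCG on the net valuations $g_k$.

> **Allocation Process**
>
> **Input:** the traders $T$ and their net valuations $g_k$.
>
> 1. Choose an $L$-allocation $(A_k)_{k\in T}$ maximizing $\sum_{k\in T} g_k(A_k)$. Let $\Phi$ be the maximum, and let $\Phi_{-i}$ be the maximum without trader $i$.
> 2. Charge each trader $i$ the amount $q^i(A_i)+\Phi_{-i}-\sum_{k\in T\setminus\{i\}}g_k(A_k)$.
> 3. Apply the rounding to $(A_k)$.
>
> **Output:** an allocation and payments. Non-traders get nothing and pay nothing.

Trader $i$ always pays at least $q^i(A_i)$. The process maximizes value net of prices, so we must check that it does not sacrifice value itself. The markup $\eta$ ensures this.

**Lemma 2.** *With $\Delta$ as in Lemma 1,*
$$\sum_{k\in T}\bar v_k(A_k)\ge\sum_{k\in T}\bar v_k(S_k)-\frac{2\Delta}{\eta}.$$

*Proof.* All sums are over $T$. Lemma 1(b) and the optimality of $(A_k)$ give
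$$\sum g_k(A_k)\ge\sum g_k(S_k)-\Delta .$$
The choice of $S_k$ gives $\eta\big(q^k(A_k)-q^k(S_k)\big)\ge g_k(A_k)-g_k(S_k)$. Hence
$$\sum q^k(A_k)\ge\sum q^k(S_k)-\Delta/\eta .$$
Add the two displayed inequalities, and use $\bar v_k=g_k+q^k$ and $\eta\le1$. $\square$

### 4.4 Price Ladder Framework

> **Price Ladder Framework (PLF)**
>
> **Input:** the reported profile.
>
> 1. Hold one of the following two sales, each with probability $1/2$.
>    - *Main sale.* Sort $Q$ by distance from $s$ in the reported network, breaking ties by index. Run the pricing process and then the allocation process.
>    - *Funding sale.* Draw $(i,k)$ uniformly from $N\times N$. If $i\ne k$, both are qualified, and $v_i(M)\ge v_k(M)$, sell $M$ to $i$ at price $v_k(M)$.
> 2. Pay each $i\in Q$ the reward $|r_i'|\,\beta(Q\setminus\{i\})/(2n^4)$.
>
> **Output:** an allocation and payments.

**Theorem 1.** *Suppose that a class of valuations has an $\alpha$-rounding of $L$-allocations whose proxies admit $\kappa$-marks. Then PLF is IC, IR and WBB for this class on every network, and it has ratio $40\alpha$.*

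*Proof.* **First we consider IR.** A trader who reports her true valuation gets $\Phi-\Phi_{-i}\ge0$ from the main sale. A non-trader gets zero. The funding sale never charges more than the reported value, and rewards are nonnegative.

**Next we consider WBB.** Payments in both sales are nonnegative. Since $|r_i'|\le n$, the rewards total at most $\beta(Q)/(2n^2)$. They vanish if $|Q|<2$. Otherwise, with probability $1/(2n^2)$ the funding sale is held with $i$ and $k$ the highest and second highest bidders for $M$. It then raises at least $\beta(Q)$, because $v\ge\bar v$.

**Then we consider IC.** Fix a qualified buyer $i$ and the reports of the others. Let $Q$ be the qualified set when $i$ is truthful, and put $\beta_i=\beta(Q\setminus\{i\})$.

No deviation helps her in the funding sale. She cannot change any price there, and hiding neighbors can only remove offers. In the main sale she gets zero as a non-trader under every report. It remains to examine her reward and her utility as a trader.

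*Case 1: $r_i'=r_i$.* Her reward does not depend on her valuation. When she is a trader, no price depends on it either. Her utility as a trader equals $\sum_{k\in T}g_k(A_k)-\Phi_{-i}$, where $g_i$ is computed from her true valuation. The truthful report maximizes this expression.

*Case 2: $r_i'\subsetneq r_i$, with any reported valuation.* The qualified set can only shrink, and $|r_i'|\le|r_i|-1$. Her reward therefore falls by at least $\beta_i/(2n^4)$.

Let $d$ be her distance from $s$. Every path from $s$ that uses an edge leaving $i$ has length greater than $d$. So the buyers who precede her, and their order, do not depend on her report. Use the same coins under both reports. Then $q^i$ is the same under both, and so is her true $U_i$. Since she pays at least $q^i(A_i)$, her utility as a trader after the deviation is at most $U_i$.

Now let her be truthful, and condition on her being a trader. The other buyers then go through exactly the pricing process on the list $Q\setminus\{i\}$. Apply Lemma 1 to that list. Adding her best bundle to $(S_k')$ gives an $L$-allocation, so
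$$\Phi\ge U_i+\sum_{k\in T\setminus\{i\}}U_k-5n\eta\beta_i-\Delta .$$
Also $\Phi_{-i}\le\sum_{k\in T\setminus\{i\}}U_k$. Her expected truthful utility as a trader is thus at least $\mathbb EU_i-6n\eta\beta_i$.

She is a trader in the main sale with probability $1/4$. The deviation therefore gains at most $\frac14\cdot6n\eta\beta_i=0.15\,\beta_i/n^4$. This does not exceed the reward that she loses.

**Finally we consider welfare.** Let $(O_k)_{k\in Q}$ be a feasible allocation maximizing the total proxy value, and call the maximum $\bar W$. Then $\bar W\ge\mathrm{OPT}/\alpha$ and $\bar W\ge\beta(Q)$.

Consider the main sale, and put $X=\mathbb E\sum_{k\in Q}\bar v_k(S_k)$. The coin of $k$ is independent of $S_k$, so traders and non-traders each contribute $X/2$. Let $q^{\rm end}$ be the final prices. The choice of $S_k$ and the monotonicity of prices give
$$\bar v_k(S_k)\ge\bar v_k(O_k)-2q^{\rm end}(O_k).$$
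By (M2), $q^{\rm end}(M)\le4\sum_{k\in Q\setminus T}\bar v_k(S_k)$, and the right side has expectation $2X$. Summing over $k$ yields $X\ge\bar W-4X$. The traders' share $X/2$ is therefore at least $\bar W/10$.

By Lemmas 1 and 2, the main sale has expected welfare at least $\bar W/10-\beta(Q)/20\ge\bar W/20$. It is held with probability $1/2$, so $\mathrm{SW}\ge\mathrm{OPT}/(40\alpha)$. $\square$

Case 2 shows that inviting every neighbor is *strictly* best whenever two other qualified buyers have positive value. This holds even for a buyer who wants no item, so it strengthens the positive incentive for non-winners sought in [1].

IR and WBB can also be made to hold for every outcome of the coins. As in [13], multiply a trader's charge by her reported value for the realized bundle, divided by $\bar v_i(A_i)$. (If $\bar v_i(A_i)=0$, the charge is already zero.) Pay the rewards only out of the funding sale, in proportion to its realized price. Expected payments do not change, so IC is preserved.

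## 5 Price Ladder Mechanism

We now supply the roundings and the marks.

### 5.1 Two Roundings

*Item rounding* treats the items independently. It gives each item to each of its at most $L$ holders with probability exactly $1/L$, and otherwise leaves it unsold.

**Proposition 1.** *For subadditive valuations, item rounding is an $L$-rounding. The proxy of an XOS valuation is XOS.*

*Proof.* We have $\bar v(A)=\mathbb E\,v(A\cap Y)$, where $Y$ contains each item independently with probability $1/L$. So $\bar v$ is monotone and $\bar v\le v$. Assign the items of $A$ independently and uniformly to $L$ parts. Each part is distributed as $A\cap Y$, so subadditivity gives $v(A)\le L\bar v(A)$. If $v$ is XOS, then so is $v(\cdot\cap Y)$ for each $Y$, and XOS functions are closed under nonnegative combinations. $\square$

*Bundle rounding* colors the buyers with $\chi=2L\lceil\sqrt m\rceil$ colors so that buyers of the same color hold disjoint bundles. It then serves a uniformly random color.

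**Proposition 2.** *For monotone valuations, bundle rounding is a $\chi$-rounding.*

*Proof.* At most $L\sqrt m$ bundles have more than $\sqrt m$ items. Give each of them its own color. Every other bundle meets at most $(L-1)\sqrt m$ others, so greedy coloring needs at most $L\lceil\sqrt m\rceil$ further colors. The proxy is $v/\chi$. $\square$

### 5.2 Marks

**Proposition 3.** *Every XOS proxy admits $1$-marks. Every proxy admits $m$-marks.*

*Proof.* Let $S$ maximize $\bar v(S)-(1+\eta)q(S)$. If $\bar v$ is XOS, take an additive function $a\le\bar v$ with $a(S)=\bar v(S)$. Then (M2) and (M3) hold with $\kappa=1$. The optimality of $S$ gives $a_j\ge\bar v(S)-\bar v(S\setminus\{j\})\ge q_j$, which is (M1).

In general, take $a_j=q_j+\bar v(S)/m$. Then (M1) is clear. Comparing $S$ with $\emptyset$ gives $q(S)\le\bar v(S)$, and (M2) follows. For nonempty $X\subseteq S$ we have $m\,a(X)\ge\bar v(S)$, which gives (M3). $\square$

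### 5.3 Price Ladder Mechanism

The *price ladder mechanism* (PLM) is PLF with the following choices.

- For XOS buyers, use item rounding and $\kappa=1$.
- For subadditive buyers, use item rounding and $\kappa=m$.
- For monotone buyers, use bundle rounding and $\kappa=m$.

Since $L=O(\log\kappa n)$, Theorem 1 and Propositions 1–3 give our first main result.

**Theorem 2.** *On every network, PLM is IC in expectation, IR and WBB. Its ratio is $O(\log n)$ for XOS buyers, for any number of items. Its ratio is $O(\log nm)$ for subadditive buyers and $O(\sqrt m\log nm)$ for monotone buyers.*

## 6 Limits of Diffusion Auctions

Both lower bounds rest on one observation. Whatever a buyer could win by hiding her neighbors must still be given to her when she invites them, unless it is replaced by money. That money must be paid even when her value is zero.

**Lemma 3.** *Fix an IC and IR mechanism, a buyer with valuation $t\cdot\mathbf 1[S\supseteq K]$, and the reports of the others. Let $x(t)$ be the probability that she receives all of $K$ when she is truthful, and let $u(t)$ be her utility. Let $x'(t)$ be that probability when she reports her true valuation but only a fixed subset of her neighbors. Then for every $c>0$,*
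$$\int_0^cx'(t)\,dt\le\int_0^cx(t)\,dt+u(0).$$

*Proof.* IC gives $u(t_2)\ge u(t_1)+(t_2-t_1)x(t_1)$ for all $t_1,t_2$. Hence $u(c)=u(0)+\int_0^cx$. The same argument applies to the type whose neighbors are the smaller set, so $u'(c)=u'(0)+\int_0^cx'$ for the corresponding utility $u'$. Finally $u'(0)\ge0$ by IR, and $u'(c)\le u(c)$ by IC. $\square$

### 6.1 A Single Item

We include the following short argument to show that the XOS bound is nearly tight.

**Proposition 4.** *Even if the buyers value only one item, every IC, IR and WBB mechanism has ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Let $H\ge2$ satisfy $H^{H+1}\le n$, and put $\ell=H^H$. Form a path from $s$ out of $H$ consecutive segments of $\ell$ buyers. In segment $g$, independently, one uniformly chosen buyer has a value uniform on $[0,H^g]$. All other values are zero. Let $I_g$ be the instance in which the path ends at the chosen buyer of segment $g$. Let $x_g$ be her overall probability of winning in $I_g$.

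Fix $g<H$. If her value is set to zero, $I_H$ does not depend on which buyer of segment $g$ was chosen. By IR and WBB, utilities are nonnegative and sum to at most $H^H=\ell$. So her utility at value zero averages at most $1$. By Lemma 3 with $c=H^g$, she wins in $I_H$ with probability at least $x_g-H^{-g}$. There is only one item, so $\sum_{g=1}^Hx_g\le2$.

The expected welfare on $I_g$ is at most $H^gx_g+H^{g-1}$, and the expected optimum is at least $H^g/2$. A ratio of $\rho$ thus requires $1/(2\rho)\le x_g+1/H$ for every $g$. Summing over $g$ gives $\rho\ge H/6$. $\square$

### 6.2 Single-Minded Buyers

For an integer $B\ge0$, call a mechanism *$B$-subsidized* if its expected revenue is at least $-B\cdot\mathrm{OPT}$ on every instance. WBB is the case $B=0$.

**Theorem 3.** *Every IC, IR and $B$-subsidized mechanism for single-minded buyers has ratio at least*
$$\frac1{768}\min\Big\{m,\ \frac n{1+B}\Big\}^{1/6}.$$
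*This holds even if the network is an undirected tree and all values lie in $[0,1]$.*

We grow the network by a critical branching process. Two bidders will conflict exactly when one is an ancestor of the other, so all leaves can be served together. However, an inner bidder who hides her subtree looks just like a leaf. A mechanism that serves leaves often must then serve inner bidders often, and a path has room for only one of them. Money does not help, because each inner bidder stands among many buyers of value zero who would also have to be paid.

*Proof.* Let $\mu=\min\{m,n/(1+B)\}$. The claim is trivial if $\mu^{1/6}<8$. Otherwise put
$$R=\lfloor\mu^{1/6}/4\rfloor\ge2,\qquad\Lambda=32R^3,\qquad P=2\Lambda,\qquad\ell=(1+B)P .$$
Then $P^2\le m$ and $P\ell\le n$. We name items by $[P]\times[P]$ and buyers by $[P]\times[\ell]$. Any further items are unwanted, and all unused buyers are isolated.

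**The random forest.** A forest $F$ of *sites* has $R^2$ roots, which form generation $1$. Each site in generations $1,\dots,R-1$ independently has $R$ children with probability $1/R$, and none otherwise. Sites in generation $R$ have no children.

Each site $w$ also carries two independent random numbers. Its *position* $\sigma_w$ is uniform on $[\ell]$. Its *value* $t_w$ is zero with probability $1/2$, and otherwise uniform on $[0,1]$. We regard these numbers as part of $F$.

For a site $w$, let $D_w$ be its subtree, including $w$. Let $Y_k$ count the sites $k$ generations below $w$, down to generation $R$. The offspring distribution has mean $1$ and variance $R-1$. So $(Y_k)$ is a martingale with $\mathbb EY_k=1$, and for $k\le k'$,
$$\mathbb E[Y_kY_{k'}]=\mathbb EY_k^2=1+k(R-1)\le R^2 .$$
For $w$ in a generation before $R$, let $z_w$ be the number of its descendants in generation $R$. Given that $w$ is present, we get
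$$\mathbb Ez_w=1,\qquad\mathbb E\big[z_w|D_w|\big]\le R^3. \tag{3}$$
Each generation has expected size $R^2$. The $R^2$ trees are independent, and the size of each has mean $R$ and second moment at most $R^4$. Hence
$$\mathbb E|F|=R^3,\qquad\mathbb E|F|^2\le2R^6. \tag{4}$$

**The instance.** If $|F|\le P$, choose a uniformly random injection $\lambda:F\to[P]$ and replace each site by a path of buyers.

- If $w$ has children, its path is $(\lambda(w),1),\dots,(\lambda(w),\ell)$. The last buyer is adjacent to the first buyer of each child.
- If $w$ has no children, its path is $(\lambda(w),1),\dots,(\lambda(w),\sigma_w)$.

The seller is adjacent to the first buyer of each root. The *bidder* of $w$ is the buyer $(\lambda(w),\sigma_w)$. She has value $t_w$ for the bundle
$$K_w=\big(\{\lambda(w)\}\times[P]\big)\ \cup\ \{(\lambda(a),\lambda(w)):a\text{ is a proper ancestor of }w\}.$$
All other buyers have value zero. The bundles of two distinct sites intersect exactly when one site is an ancestor of the other.

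Let $F^w$ be $F$ with the proper descendants of $w$ removed. No bundle depends on the descendants of its site. So if the bidder of $w$ reports only her predecessor, the mechanism sees exactly the instance of $F^w$. The restriction of $\lambda$ to $F^w$ is again a uniformly random injection.

We define two quantities under truthful reports, averaged over $\lambda$ and the mechanism's coins.

- $x_w(F)$ is the probability that the bidder of $w$ receives all of $K_w$. We set it to zero if $t_w=0$.
- $y_w(F)\ge0$ is the total utility of the buyers on the path of $w$.

Both are defined to be zero if $|F|>P$.

**Step 1: an inner bidder keeps the claim of a leaf.** Fix a forest with $|F|\le P$ and a site $w$ with children. Fix all positions and values except those of $w$. For each $\lambda$ and each value of $\sigma_w$, apply Lemma 3 with $c=1$ to the bidder of $w$.

When $t_w=0$, the instance does not depend on $\sigma_w$. The terms $u(0)$ for the $\ell$ positions therefore add up to the total utility on the path of $w$ in that one instance. Average over $\lambda$ and $\sigma_w$, and recall that $t_w$ is zero or uniform with equal probability. This gives
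$$\mathbb E_{\sigma_w,t_w}\big[x_w(F^w)\big]\le\mathbb E_{\sigma_w,t_w}\Big[x_w(F)+\frac{y_w(F)}\ell\Big]. \tag{5}$$

**Step 2: a path can honor few claims.** The ancestors of any site have pairwise intersecting bundles, so their numbers $x_w(F)$ sum to at most $1$. Total utility equals welfare minus revenue, so
$$\sum_wy_w(F)\le(1+B)\,\mathrm{OPT}\le(1+B)P=\ell .$$
Thus $x_w+y_w/\ell$ sums to at most $2$ over the proper ancestors of any site.

Write $\sum'$ for a sum over the sites of generations $1,\dots,R-1$. Add the last bound over all sites of generation $R$. Each $w$ is counted $z_w$ times, so
$$\mathbb E\,{\sum_w}'z_w\Big(x_w(F)+\frac{y_w(F)}{\ell}\Big)\le2R^2 .$$
The weights $z_w$ depend only on the shape of $F$, and they vanish at childless sites. By (5),
$$\mathbb E\,{\sum_w}'z_w\,\mathbf 1[|F|\le P]\,x_w(F^w)\le2R^2. \tag{6}$$

**Step 3: few leaves are served.** Fix a potential site $w$ in a generation before $R$, and condition on its presence. The shape of $D_w$ is then independent of $F^w$. By (3),
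$$\mathbb E\big[z_w\mathbf 1[|D_w|\le\Lambda]\big]\ge1-R^3/\Lambda\ge\tfrac12 .$$
If $|F^w|\le\Lambda$ and $|D_w|\le\Lambda$, then $|F|\le P$. So (6) implies
$$\mathbb E\,{\sum_w}'\mathbf 1[|F^w|\le\Lambda]\,x_w(F^w)\le4R^2. \tag{7}$$

**Step 4: the ratio.** Let $\mathcal E$ be the event $|F|\le\Lambda$. On $\mathcal E$ the welfare is at most $\sum_wx_w(F)$. We bound the expected contribution of three groups of sites.

- A childless site has $F^w=F$. By (7), the childless sites before generation $R$ contribute at most $4R^2$.
- The expected number of sites with children is at most $R^2$.
- The expected size of generation $R$ is $R^2$.

Therefore $\mathbb E[\mathrm{SW}\cdot\mathbf 1_{\mathcal E}]\le6R^2$.

The bidders of the childless sites can all be served together. A site is childless with probability at least $1/2$, and $\mathbb Et_w=1/4$. Their total value thus has expectation at least $R^3/8$. By (4), the part of this expectation outside $\mathcal E$ is at most
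$$\mathbb E\big[|F|\,\mathbf 1[|F|>\Lambda]\big]\le\frac{\mathbb E|F|^2}{\Lambda}\le \frac{R^3}{16}.$$
So $\mathbb E[\mathrm{OPT}\cdot\mathbf 1_{\mathcal E}]\ge R^3/16$. The ratio is at least $R/96\ge\mu^{1/6}/768$. $\square$

The proof uses one distribution for all mechanisms, namely the forest conditioned on $\mathcal E$. So an IC and IR mechanism that knows the prior still loses this factor in expectation.

Theorem 3 also shows how large a subsidy is needed for a constant ratio.

**Corollary 1.** *Let $m>(768\rho)^6$. If an IC, IR and $B$-subsidized mechanism for single-minded buyers has ratio $\rho$, then $1+B\ge n/(768\rho)^6$.*

*Proof.* Theorem 3 gives $\min\{m,n/(1+B)\}\le(768\rho)^6<m$. $\square$

For constant $\rho$, this is tight in $n$. The diffusion version of VCG [2] is efficient. It gives each buyer a utility of $\mathrm{OPT}$ minus the optimum among the buyers reachable without her. Each utility is at most $\mathrm{OPT}$, so VCG is $(n-1)$-subsidized.

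Table 1 compares our results with earlier mechanisms.

| Mechanism | Valuations | Welfare against the whole network |
|---|---|---|
| IDM [2] | One item | Unbounded ratio |
| $f$-PDM [8] | One item, values in $[0,1]$ | At least $\mathrm{OPT}^2/2$ |
| MUDAN [5] | Identical items | Guarantee for explored buyers only |
| DRM [1] | Monotone | None stated |
| **PLM** | XOS | Ratio $O(\log n)$ |
| **PLM** | Subadditive | Ratio $O(\log nm)$ |
| **PLM** | Monotone | Ratio $O(\sqrt m\log nm)$ |
| **Every IC, IR, WBB mechanism** | Single-minded | Ratio $\Omega(\min\{n,m\}^{1/6})$ |

*Table 1: Welfare guarantees of diffusion auctions.*

## 7 Conclusion

With randomization and unrestricted computation, XOS buyers can be served within $O(\log n)$ of the optimum of the whole network, whatever the number of items. Up to a factor $O(\log\log n)$, this is the best possible ratio for a single item. Single-minded buyers force a polynomial loss. The obstacle that motivated [1] is therefore real for general valuations.

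Several gaps remain. We have not removed the $\log\log n$ gap for XOS buyers, and we do not know whether the ratio for subadditive buyers must depend on $m$. For monotone valuations and $n=m$, the optimal exponent lies between $1/6$ and $1/2$. It is also open whether the ratio $O(\log n)$ can be reached in polynomial time with demand queries.
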